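# Model Selection in Offline Contextual MDPs: A Necessary and Sufficient Condition for the Hellinger Oracle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Chakrabarty and Banerjee (2026) prove an oracle inequality in empirical Hellinger loss for selecting the transition density of a non-stationary contextual MDP from a countable list, where each candidate pays a code length. We replace the candidates by arbitrary, possibly uncountable, models and determine when the inequality holds. It holds if and only if every union of two models can be estimated with exponential tails when it is well specified. This condition determines the best constant in the inequality up to a universal factor. Pairs cannot be replaced by single models, and exponential tails cannot be replaced by expected risk. For $d$-dimensional models on $K\ge d$ input cells, the penalty $d\log n$ becomes $d\log(eK/d)+d\log\log n$, which we show to be sharp for Gaussian transitions. We also give a model with remainder $(\log n)/n$ on which no code-length bound tends to zero.

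## 1 Introduction

In an offline contextual MDP, the logged controls and contexts may react to earlier transitions in an unknown way. Theorem 1 of Bhattacharyya et al. (2026) shows that the transition density $s$ can still be estimated. If $\mathcal S$ is countable and $\sum_{f\in\mathcal S}e^{-\Delta(f)}\le1$, their $T$-estimator satisfies

$$
\mathbb E\,\mathcal H^2(s,\hat s)\le C\,\mathbb E\inf_{f\in\mathcal S}\Big\{\mathcal H^2(s,f)+\frac{\Delta(f)}n\Big\},\tag{1.1}
$$

where $\mathcal H$ is the empirical Hellinger distance. A continuous model must first be discretised, and it then pays for naming a point of the grid. This produces the term $\dim\cdot\log n/n$ in their Corollary 1. For other models, it prevents the bound from converging at all.

**Goal.** We ask for which models and penalties an inequality of the form (1.1) is possible, when nothing is assumed about how the log was collected.

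**Our Approach.** For each pair of models we take any estimator that works when the truth lies in their union. It may be as fragile as least squares. We run it on every sub-log, and score a candidate by its disagreement with the results, allowing it to discard rounds at a fixed price. These scores replace the tests of $T$-estimation.

**Intuition.** Two candidates with low scores agree with the same estimates on many sub-logs, so they are close to each other. A candidate $f$ near the truth has a low score for a different reason. Once the rounds with a large ratio $s/f$ are discarded, a random half of the log resembles data generated by $f$.

Two difficulties distinguish this problem from the independent case.

1. There is no validation sample, because later inputs can reveal any output that is held out. Even choosing between two estimators, each exact on its own model, can be impossible (Proposition 2).
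2. The usual complexity measures give the wrong answer. A class of VC dimension one may admit no useful oracle inequality (Proposition 2). A class that cannot be predicted sequentially may admit one with a logarithmic penalty (Proposition 1).

**Contributions.**

- **An oracle inequality for arbitrary models.** Theorem 1 needs only a well-specified guarantee for pairs of models. It contains (1.1) as the case of one-point models, and it allows the true dynamics to depend on time and on the whole history.
- **Necessity.** By Theorem 2, any estimator satisfying such an inequality verifies our assumption. So Theorem 1 is optimal, up to a universal factor, for every family of models and penalties.
- **New rates.** Corollary 2 and Theorem 3 identify the price of adaptive data collection for Gaussian linear models on finitely many input cells. The upper bound also covers linear models for $\sqrt s$, with no density assumption on the inputs.

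Section 2 reviews earlier work, Section 3 defines the estimator, and Section 4 states the results. Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Background and Related Research

Estimation by robust tests goes back to Le Cam and was developed into a theory of model selection by Birgé (2006). Inequality (1.1) descends from the tests of Baraud (2011). Sart (2014) applied them to Markov chains, and Banerjee et al. (2025) to controlled chains. For independent data, code lengths can be replaced by a local metric dimension (Birgé, 2006), a VC index (Baraud et al., 2017), or a PAC-Bayes term (Khribch and Alquier, 2026). Aubert et al. (2024) study penalised likelihood for non-stationary data. All of these results give sufficient conditions.

The closest work in spirit concerns i.i.d. samples. Ben-David et al. (2023) show that learnability in total variation does not imply agnostic learnability. They also obtain robustness to additive contamination by running a learner on subsets of the sample and applying hypothesis selection. We borrow the use of subsets, but the selection step is unavailable here. In the other direction, Cherapanamjeri and Lee (2024) show that adversarially robust estimators have high-confidence guarantees.

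Several of our tools are classical. Comparing two candidates on the rounds that both retain is the idea behind resilience (Steinhardt et al., 2018). Our converse uses the Gibbs variational principle, as in the transportation method of Marton (1986). The examples use Gaussian mixtures of martingales (Abbasi-Yadkori et al., 2011), spectral sparsification (Batson et al., 2012; de Carli Silva et al., 2016), and the bisection adversary of online learning (Littlestone, 1988). Farrell (1964) and Lattimore (2023) showed that sequential sampling can cost factors $\log\log n$ and $\log n$, respectively.

**Open question.** Is there a condition on the models that is both necessary and sufficient for a Hellinger oracle inequality on adaptively collected data? We give one below.

## 3 Problem Formulation

The state, control and context spaces $\chi,\mathbb I,\mathcal G$ are standard Borel. Densities on $\chi$ are taken with respect to a $\sigma$-finite measure $\mu$. Write $\mathcal Z=\chi\times\mathbb I\times\mathcal G$ and $[n]=\{1,\dots,n\}$.

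A **log** $D$ has $n$ rounds. Each round is either blank or records an input $Z_i\in\mathcal Z$ and an output $Y_i\in\chi$. Its law $\mathbb P_{s,\pi}$ is determined by two objects.

- The **design** $\pi$ is any sequence of Markov kernels that, given the earlier rounds, draws $Z_i$ or leaves round $i$ blank.
- The **dynamics** $s$ gives the density $s_i$ of $Y_i$. It may be any jointly measurable function of the earlier rounds, of $Z_i$, and of $y$.

A trajectory of a contextual MDP is the case $Z_i=(X_i,a_i,G_i)$, $Y_i=X_{i+1}$, $s_i=s(Z_i,\cdot)$, with no blanks. Restarts and early stopping are also covered.

A **kernel** is a transition density $f(z,y)$, and we write $f_i=f(Z_i,\cdot)$. A **model** is a nonempty set of kernels. For measurability, we assume that each model has a countable subset approximating any of its elements, in Hellinger distance, on any finite set of inputs. An **estimator** is a measurable map assigning a density to each non-blank round of the log.

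### 3.1 Definitions

Let $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2d\mu$. For sequences of densities and $A\subseteq[n]$, put

$$
\ell_A(p,q)=\sum_{i\in A}h^2(p_i,q_i),\qquad \ell=\ell_{[n]},\qquad \mathcal H^2=\ell/n,
$$

where blank rounds contribute zero. We use the standard facts $h^2\le1$, $\mathrm{TV}^2\le2h^2\le\mathrm{KL}$, and

$$
\ell_A(p,q)\le2\ell_A(p,p')+2\ell_A(p',q).\tag{3.1}
$$

**Definition 1.** Let $\kappa\ge1$. An estimator $\tilde s$ has *level $r$ at scale $\kappa$* on a model $\mathcal F$ if

$$
\mathbb E_{f,\pi}\,e^{\ell(f,\tilde s)/\kappa}\le e^{r}\qquad\text{for all }f\in\mathcal F\text{ and all designs }\pi .
$$

This concerns only data generated exactly by a member of $\mathcal F$. For $r\ge1$ it is equivalent, up to constants, to the tail bound $\mathbb P_{f,\pi}(\ell(f,\tilde s)>\kappa(r+\xi))\le e^{-\xi}$ for all $\xi>0$.

Let $D_A$ be the log with all rounds outside $A$ blanked, and let $\tilde s^A=\tilde s(D_A)$.

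**Definition 2.** The *score* of a kernel $f$, built from $\tilde s$ and $\kappa$, is

$$
T(f)=\min_{O\subseteq[n]}\ \log\Big(5^{|O|}\,2^{-n}\sum_{A\subseteq[n]\setminus O}e^{\ell_A(f,\tilde s^A)/(2\kappa)}\Big).\tag{3.2}
$$

Now let $(\mathcal S_m)$ be a countable family of models with penalties $\Delta_m$. For each unordered pair $\{m,m'\}$, including $m=m'$, take an estimator $\tilde s_{mm'}$, and let $T_{mm'}$ be its score. For $f\in\mathcal S_m$ define

$$
\vartheta(f,m)=\sup_{m'}\Big\{T_{mm'}(f)-\tfrac32\Delta_{m'}\Big\}+\tfrac32\Delta_m .
$$

Our estimator is any measurable choice of $\hat m$ and $\hat s\in\mathcal S_{\hat m}$ such that

$$
\vartheta(\hat s,\hat m)\le\inf_m\inf_{f\in\mathcal S_m}\vartheta(f,m)+\frac1{16\kappa}.\tag{3.3}
$$

Such a choice exists. We have $|\vartheta(f,m)-\vartheta(g,m)|\le\sum_ih(f_i,g_i)$, so the infimum may be taken over a countable set, and Lemma 1 below implies $\vartheta\ge0$.

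## 4 Theoretical Results

**Assumption 1.** $\Delta_m\ge1$ for all $m$, and $\sum_me^{-\Delta_m}\le1$.

**Assumption 2.** For all $m,m'$, the estimator $\tilde s_{mm'}$ has level $\Delta_m+\Delta_{m'}$ at scale $\kappa$ on $\mathcal S_m\cup\mathcal S_{m'}$.

Assumption 1 sums over models rather than kernels, and is only a normalisation. Given any class $\mathcal S$ and any penalty $\Delta:\mathcal S\to[1,\infty)$, the nonempty sets $\mathcal S_m=\{f:\Delta(f)\le m\}$, with $\Delta_m=m\in\mathbb N$, satisfy it. This changes the penalty by a factor of at most two. Assumption 2 is the substantive condition.

### 4.1 Oracle Risk Bound for Empirical Hellinger

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix any dynamics $s$, any design $\pi$, and any kernels $f_m\in\mathcal S_m$, one from each model. Then the estimator (3.3) satisfies*

$$
\mathbb E\,\mathcal H^2(s,\hat s)\le578\,\kappa\ \mathbb E\inf_m\Big\{\mathcal H^2(s,f_m)+\frac{\Delta_m}n\Big\}.
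$$

*Moreover, for every $\xi>0$, with probability at least $1-e^{-\xi}$,*

$$
\mathcal H^2(s,\hat s)\le\kappa\inf_m\Big\{578\,\mathcal H^2(s,f_m)+\frac{97\Delta_m+32\xi}n\Big\}.
$$

The estimator does not depend on the $f_m$, so they can be chosen optimally for the given $s$ and $\pi$. No density or density ratio needs to be bounded.

*Proof sketch.* **Step I.** On every log, $\ell(f,g)\le8\kappa\,(T(f)+T(g))$. The penalties cancel in pairs, so the same inequality holds for $\vartheta$.

**Step II.** We compare the real experiment with one in which a random half of the outputs is drawn from $f$. After the rounds with $s_i(Y_i)>25f_i(Y_i)$ are discarded, the second moment of the likelihood ratio is controlled by $\ell(s,f)$. Assumption 2 then bounds $T_{mm'}(f)$.

**Step III.** Summing over pairs of models bounds $\vartheta(f_m,m)$. Step I transfers this bound to $\hat s$. ∎

For one-point models, the likelihood ratio test verifies Assumption 2. This recovers the earlier theorem.

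**Corollary 1.** *Let $\mathcal S$ be a countable set of kernels with $\Delta\ge1$ and $\sum_fe^{-\Delta(f)}\le1$. Then (1.1) holds with $C=578$ for all dynamics and designs. If the candidates are only nonnegative and integrable in $y$, selecting among their normalisations gives (1.1) with $C=1156$.*

### 4.2 Examples

In the first two examples, $n\ge16$ and $\mathcal Z$ is partitioned into $K$ measurable cells. We write $k(z)$ for the cell containing $z$.

**Example 1 (Gaussian transitions).** For a linear subspace $V\subseteq\mathbb R^K$, the model consists of the kernels $f(z,\cdot)=N(u_{k(z)},1)$ with $u\in V$. There is no bound on $u$ and no conditioning assumption on $V$.

**Example 2 (Linear models for the root density).** Let $V$ be a finite-dimensional space of functions $v(z,y)$ that are square integrable in $y$ and depend on $z$ only through $k(z)$. The model consists of the kernels $f$ with $\sqrt f\in V$. This includes histograms, tabular MDPs, and models whose cells share parameters.

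Define

$$
\Gamma(d)=d+\bar d\,\log\frac{eK}{\bar d}+\bar d\,\log\log n,\qquad \bar d=\min(d,K).
$$

**Corollary 2.** *Let the models $\mathcal S_m$ all be as in Example 1, or all be as in Example 2, with $\dim V_m=d_m\ge1$. Let $\sum_me^{-w_m}\le1$. There are a universal constant $C$ and an estimator such that, for all dynamics and designs,*

$$
\mathbb E\,\mathcal H^2(s,\hat s)\le C\inf_m\Big\{\inf_{f\in\mathcal S_m}\mathbb E\,\mathcal H^2(s,f)+\frac{\Gamma(d_m)+w_m}n\Big\}.
$$

For $K\le n$ we always have $\Gamma(d)=O(d\log n)$. For fixed $K$ we have $\Gamma(d)=O(d+\log\log n)$. The next example shows a much larger gain.

**Example 3 (A tree of contexts).** The states are $-1$, $1$ and $*$. The contexts are finite words over $\{-1,1\}$, and the kernels depend only on the context, which we denote by $z$. The kernel $f_0$ outputs a fair sign. For an infinite word $\theta$, the kernel $f_\theta$ outputs a sign with mean $(2+\theta_{|z|+1})/4$ when $z$ is a prefix of $\theta$, and outputs $*$ otherwise. Let $\mathcal S$ consist of $f_0$ and all the $f_\theta$.

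**Proposition 1.** *In Example 3 the following hold, with universal constants $C,c>0$.*

*(a) Some estimator satisfies, for all dynamics and designs,*
$$\mathbb E\,\mathcal H^2(s,\hat s)\le C\Big\{\inf_{f\in\mathcal S}\mathbb E\,\mathcal H^2(s,f)+\frac{\log(2n+3)}n\Big\}.$$

*(b) For every countable list of candidates with $\sum_ge^{-\Delta(g)}\le1$, the expectation on the right of (1.1) is at least $c$ for some $s\in\mathcal S$ and some design. This remains true if the candidates may depend on $n$ and on the earlier rounds.*

*(c) Under $f_0$ and a suitable design, maximum likelihood over $\mathcal S$ has $\mathcal H^2$ loss at least $1/128$, with probability tending to one.*

### 4.3 Optimality of the Risk Bound

**Theorem 2.** *Suppose that some estimator $\hat s$ and some $C\ge1$ satisfy*

$$
\mathbb E_{s,\pi}\mathcal H^2(s,\hat s)\le C\Big\{\mathbb E_{s,\pi}\mathcal H^2(s,f)+\frac{\Delta_m}n\Big\}\quad\text{for all }s,\pi,m\text{ and }f\in\mathcal S_m.\tag{4.1}
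$$

*Then Assumption 2 holds with $\kappa=2C$ and $\tilde s_{mm'}=\hat s$.*

*Consequently, let Assumption 1 hold, let $C^*$ be the infimum of the constants achievable in (4.1), and let $\kappa^*$ be the infimum of the scales achievable in Assumption 2. Then, with infinite values allowed,*

$$
\kappa^*/2\le C^*\le578\,\kappa^* .
$$

Condition (4.1) ranges over the same designs and dynamics as Theorem 1. A history-dependent dynamics becomes a time-homogeneous kernel once the context has a spare coordinate in $[0,1]$ that the models ignore, because the design can store a Borel code of the past there.

The two natural weakenings of Assumption 2 both fail. Take $\chi=\{0,1\}$ and $\mathcal G=[0,1]$. Let $\mathcal T(p_0,p_1)$ be the model whose kernels equal $p_1$ at contexts $g\ge\theta$ and $p_0$ elsewhere, for some $\theta\in[0,1]$.

**Proposition 2.**

*(a) Pairs are needed. Each of the models $\mathcal T(\delta_0,\delta_1)$ and $\{\mathrm{Ber}(1/2)\}$ has an estimator with zero loss when it is well specified. On their union, every estimator has worst-case risk $\mathbb E\mathcal H^2\ge1/30$.*

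*(b) Expected risk is not enough. The model $\mathcal T(\mathrm{Ber}(1/4),\mathrm{Ber}(3/4))$ has an estimator with well-specified risk $\mathbb E\mathcal H^2\le2/\sqrt n$ under every design. Yet (4.1) for this single model forces $\Delta/n\ge(256C)^{-2}$.*

Finally, the penalty in Corollary 2 has the right order for Gaussian transitions.

**Theorem 3.** *There are universal $c>0$ and $n_0$ such that the following holds. If $1\le d\le K$ and $n\ge\max(K^2,n_0)$, then some $d$-dimensional model $\mathcal S$ in Example 1 satisfies*

$$
\inf_{\hat s}\ \sup_{f\in\mathcal S,\ \pi}\ \mathbb E_{f,\pi}\mathcal H^2(f,\hat s)\ge c\,\Gamma(d)/n .
$$

## 5 Conclusions

Robust model selection from adaptively collected transitions reduces to well-specified estimation on two models at a time, and the reduction loses only a universal factor. Any deviation bound for such pairs, whatever estimator or proof it comes from, yields an oracle inequality.

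**Limitations and future outlooks.** The score (3.2) takes exponential time to evaluate directly, and we have not optimised the constants. In Theorem 1, the infimum over models is inside the expectation, but the kernel within each model is fixed in advance. The equivalence concerns all designs, including those that skip rounds, and a narrower family of designs may permit smaller penalties. We have not proved a matching lower bound for Example 2.

## A Proofs

We use three lemmas, which are proved in Appendix B.

**Lemma 1.** *For any estimator $\tilde s$, any $\kappa\ge1$, any log and any kernels $f,g$,*
$$\ell(f,g)\le8\kappa\,\big(T(f)+T(g)\big).$$

**Lemma 2.** *If $\tilde s$ has level $r$ at scale $\kappa$ on a model containing $f$, then for all dynamics $s$ and designs $\pi$,*
$$\mathbb E_{s,\pi}\,e^{T(f)-18\,\ell(s,f)}\le e^{r/2}.$$

**Lemma 3.** *Let $n\ge16$ and let $M_1,\dots,M_K$ be positive semidefinite $d\times d$ matrices. There is a set $\mathfrak G$ of at most $e^{C\Gamma(d)}$ nonnegative combinations of the $M_k$, with $C$ universal, that has the following property. Whenever $G=\sum_kN_kM_k$ with nonnegative integers $N_k$ of sum at most $n$, some $G'\in\mathfrak G$ satisfies*

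$$
\tfrac12G\preceq G'\preceq5G.\tag{A.1}
$$

### A.1 Proof of Theorem 1

Let $f\in\mathcal S_m$ and $g\in\mathcal S_{m'}$. Take the term $m'$ in the supremum defining $\vartheta(f,m)$, and the term $m$ in the one defining $\vartheta(g,m')$. The penalties cancel, and Lemma 1 gives

$$
\vartheta(f,m)+\vartheta(g,m')\ge T_{mm'}(f)+T_{mm'}(g)\ge\frac{\ell(f,g)}{8\kappa}.
$$

In particular $\vartheta\ge0$. Combined with (3.3), this gives $\ell(f_m,\hat s)\le16\kappa\,\vartheta(f_m,m)+\frac12$. By (3.1),

$$
\ell(s,\hat s)\le2\ell(s,f_m)+32\kappa\,\vartheta(f_m,m)+1\qquad\text{for every }m.\tag{A.2}
$$

Define

$$
W=\log\sum_m\exp\{\vartheta(f_m,m)-18\ell(s,f_m)-3\Delta_m\}.
$$

Bound the supremum in $e^{\vartheta}$ by a sum, and apply Lemma 2 with $r=\Delta_m+\Delta_{m'}$:

$$
\mathbb Ee^W\le\sum_{m,m'}e^{-\frac32(\Delta_m+\Delta_{m'})}\,\mathbb Ee^{T_{mm'}(f_m)-18\ell(s,f_m)}\le\sum_{m,m'}e^{-\Delta_m-\Delta_{m'}}\le1 .
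$$

Hence $\mathbb EW\le0$ and $\mathbb P(W>\xi)\le e^{-\xi}$. By definition, $\vartheta(f_m,m)\le18\ell(s,f_m)+3\Delta_m+W$ for all $m$. Substituting in (A.2) and using $\kappa,\Delta_m\ge1$ yields

$$
\ell(s,\hat s)\le\kappa\inf_m\{578\,\ell(s,f_m)+97\Delta_m\}+32\kappa W .
$$

Both claims follow on dividing by $n$. ∎

### A.2 Proof of Theorem 2

Fix $f\in\mathcal S_m$ and a design $\pi$. Put $F=\ell(f,\hat s)/(2C)$, which is bounded. Let $\mathbb P'$ be the probability measure proportional to $e^F\,\mathbb P_{f,\pi}$.

Since $\mathbb P'\ll\mathbb P_{f,\pi}$, disintegrating round by round gives $\mathbb P'=\mathbb P_{s,\pi'}$ for some dynamics $s$ and design $\pi'$. In the chain rule for relative entropy the design terms are nonnegative, so

$$
\mathrm{KL}(\mathbb P'\|\mathbb P_{f,\pi})\ge\mathbb E'\sum_i\mathrm{KL}(s_i\|f_i)\ge2\,\mathbb E'\ell(s,f).
$$

By (3.1), (4.1) and $C\ge1$,

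$$
\mathbb E'F\le\frac{\mathbb E'\ell(s,f)+\mathbb E'\ell(s,\hat s)}{C}\le2\,\mathbb E'\ell(s,f)+\Delta_m .
$$

Therefore $\log\mathbb E_{f,\pi}e^F=\mathbb E'F-\mathrm{KL}(\mathbb P'\|\mathbb P_{f,\pi})\le\Delta_m$.

So $\hat s$ has level $\max(\Delta_m,\Delta_{m'})$ at scale $2C$ on each union $\mathcal S_m\cup\mathcal S_{m'}$. This proves $\kappa^*\le2C^*$. Theorem 1 gives $C^*\le578\kappa^*$. ∎

### A.3 Proof of Corollary 1

For kernels $f,g$, let $\tilde s_{fg}$ return the one with the larger likelihood, breaking ties by a fixed rule. Under $\mathbb P_{f,\pi}$, given the past and $Z_i$, the variable $\sqrt{g_i(Y_i)/f_i(Y_i)}$ has mean $1-h^2(f_i,g_i)\le e^{-h^2(f_i,g_i)}$. Consequently

$$
\mathbb E_{f,\pi}e^{\ell(f,\tilde s_{fg})}\le1+\mathbb E_{f,\pi}\Big[e^{\ell(f,g)}\prod_i\sqrt{g_i(Y_i)/f_i(Y_i)}\Big]\le2.\tag{A.3}
$$

Thus Assumption 2 holds for one-point models with $\kappa=1$, and Theorem 1 applies.

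For an unnormalised candidate, write $f_i=t^2\bar f_i$ with $\bar f_i$ a density, chosen arbitrarily if $t=0$. Put $\rho=\int\sqrt{s_i\bar f_i}\,d\mu\in[0,1]$. Then

$$
2h^2(s_i,f_i)=1-2t\rho+t^2\ge1-\rho^2\ge1-\rho=h^2(s_i,\bar f_i).
$$

Normalising therefore costs at most a factor of two. ∎

### A.4 Proof of Corollary 2

The union of two models lies in the model defined by $V_m+V_{m'}$. Its dimension $d$ satisfies $\max(d_m,d_{m'})\le d\le d_m+d_{m'}$. The same inequalities hold for $\bar d$, so $\Gamma(d)\le\Gamma(d_m)+\Gamma(d_{m'})$.

It is therefore enough to find, for a model of dimension $d$, an estimator with $\mathbb E_{f,\pi}e^{\ell(f,\tilde s)/a}\le e^{b\Gamma(d)}$ for universal $a,b\ge1$. By Jensen's inequality it has level $\Gamma(d)$ at scale $ab$. Theorem 1 then applies with $\Delta_m=\Gamma(d_m)+w_m$.

**Example 1.** Parametrise $V$ by $u_k=\langle\theta,\phi_k\rangle$ with $\theta\in\mathbb R^d$. Let $\tilde s$ be the least squares fit. With $\varepsilon_i$ the Gaussian errors, set

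$$
G=\sum_i\phi_{k(Z_i)}\phi_{k(Z_i)}^\top,\qquad S=\sum_i\varepsilon_i\phi_{k(Z_i)} .
$$

The squared errors of the fitted means sum to $S^\top G^+S$, where $G^+$ is the pseudoinverse. Since $h^2(N(x,1),N(x',1))=1-e^{-(x-x')^2/8}$, we get $\ell(f,\tilde s)\le S^\top G^+S/8$.

Apply Lemma 3 with $M_k=\phi_k\phi_k^\top$, and fix $G'\in\mathfrak G$. For each $\lambda$, the variable $\exp(\langle\lambda,S\rangle-\frac12\lambda^\top G\lambda)$ has mean one. Integrate it against the centred Gaussian law with precision $G'$ on the range of $G'$. The result $Q_{G'}$ also has mean one.

On the event (A.1), the matrices $G$ and $G'$ have the same range, and this range contains $S$. Also $G+G'\preceq3G'$ and $G+G'\preceq6G$. Computing on that range,

$$
Q_{G'}=\Big(\frac{\det G'}{\det(G+G')}\Big)^{1/2}e^{\frac12S^\top(G+G')^+S}\ge3^{-d/2}e^{S^\top G^+S/12}.
$$

Summing over $G'$ gives $\mathbb Ee^{2\ell(f,\tilde s)/3}\le3^{d/2}|\mathfrak G|$, as required.

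**Example 2.** We use a net argument in the manner of Birgé (2006), with one net for each $G'$. Identify $f$ with the coordinates of $\sqrt f$ in a basis of $V$. Let $M_k$ be half the $L^2(\mu)$ Gram matrix of this basis on cell $k$, and let $N_k$ count the visits to that cell. Then $\ell(f,g)=\|f-g\|_G^2$, where $G=\sum_kN_kM_k$ and $\|x\|_G^2=x^\top Gx$.

For each $G'\in\mathfrak G$, fix a maximal subset $\mathcal N_{G'}$ of the model that is $\sqrt d$-separated in $\|\cdot\|_{G'}$. By a volume comparison, a ball of radius $t\sqrt d$ contains at most $(2t+1)^d$ of its points. The net is finite because the model is bounded in this seminorm.

The estimator takes the first $G'$ that satisfies (A.1). It returns a minimiser $\tilde s\in\mathcal N_{G'}$ of

$$
U(g)=\max_{g'\in\mathcal N_{G'}}\{T_{gg'}(g)-\ell(g,g')/32\},
$$

where $T_{gg'}$ is the score of the test in (A.3), with $\kappa=1$. Lemma 1 gives $U(g)+U(g')\ge\ell(g,g')/16$ on the net.

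Let $f$ be the true kernel. Fix $G'$, let $\Omega$ be the event that it is chosen, and fix $g_0\in\mathcal N_{G'}$ with $\|f-g_0\|_{G'}^2\le d$. On $\Omega$,

$$
\ell(f,g_0)\le2d,\qquad \ell(g_0,g')\ge\tfrac15\|g_0-g'\|_{G'}^2,\qquad \ell(f,\tilde s)\le4d+64\,U(g_0).
$$

Apply Lemma 2 with dynamics $f$, kernel $g_0$ and $r=\log2$. It gives $\mathbb E[\mathbf 1_\Omega e^{T_{g_0g'}(g_0)}]\le\sqrt2\,e^{36d}$. Grouping the points $g'$ into shells around $g_0$,

$$
\mathbb E\big[\mathbf 1_\Omega e^{U(g_0)}\big]\le\sqrt2\,e^{36d}\sum_{t\ge1}(2t+1)^de^{-d(t-1)^2/160}\le\sqrt2\,e^{36d}\Big(\sum_{t\ge1}(2t+1)e^{-(t-1)^2/160}\Big)^d .
$$

Summing over $G'$ gives $\mathbb Ee^{\ell(f,\tilde s)/64}\le e^{Cd}|\mathfrak G|$ for a universal $C$. ∎

### A.5 Proof of Proposition 1

**(a)** Define $\tilde s$ as follows. At rounds with output $*$, return $\delta_*$. Let $R_0$ be the set of the other non-blank rounds. If $\sum_{i\in R_0}Y_i\le|R_0|/8$, return a fair sign throughout $R_0$. Otherwise, at a round of $R_0$ with word $z$, return a sign with mean $(2+b)/4$, where $b$ is chosen by the following rule.

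- If some round of $R_0$ has a word properly extending $z$, take the first such round and let $b$ be the letter following $z$.
- If not, let $b=1$ when the average output over the rounds of $R_0$ with word $z$ exceeds $1/2$, and $b=-1$ otherwise.

Suppose the truth $f$ is in $\mathcal S$. For $j\in[n]$, let $R_j$ be the set of rounds $i\ge j$ in $R_0$ that have the same word as round $j$. For $R\subseteq R_0$, let $S_R$ be the sum over $R$ of the outputs minus their conditional means.

For fixed $f$, membership of round $i$ in each of $R_0,\dots,R_n$ is decided before $Y_i$ is drawn. Hoeffding's lemma therefore gives $\mathbb Ee^{\pm S_R/8-|R|/128}\le1$ for these sets, and so

$$
\mathbb E\big[e^{|R|/128}\,\mathbf 1\{|S_R|\ge|R|/8\}\big]\le2 .
$$

If the first test wrongly decides whether $f=f_0$, then $|S_{R_0}|\ge|R_0|/8$ and the loss is at most $|R_0|$. If it decides correctly, an error is possible only under some $f_\theta$, at the longest visited prefix of $\theta$. Let $j$ be the first visit to that prefix. An error there implies $|S_{R_j}|\ge|R_j|/4$, and the loss is at most $|R_j|$.

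Hence $\mathbb Ee^{\ell(f,\tilde s)/128}\le1+2(n+1)$. Apply Theorem 1 to the single model $\mathcal S$, with $\kappa=128$ and $\Delta=\log(2n+3)$.

**(b)** Draw the letters of $\theta$ uniformly and independently. Let the truth be $f_\theta$, and use the word $\theta_1\cdots\theta_{i-1}$ at round $i$. A candidate's density $g_i$ is then independent of $\theta_i$.

The two possible true densities at round $i$ have total variation distance $1/4$, and hence $h^2\ge1/32$. So $g_i$ has $h^2\ge1/128$ from at least one of them. Define $c>0$ by $e^{-c}=(1+e^{-1/128})/2$. Successive conditioning gives

$$
\mathbb E\sum_ge^{-\Delta(g)-\ell(f_\theta,g)}\le e^{-cn}.
$$

By Jensen's inequality, $\mathbb E\inf_g\{\ell(f_\theta,g)+\Delta(g)\}\ge cn$. This is an average over $\theta$, so it holds for some fixed $\theta$.

**(c)** Under $f_0$, use the word $Y_1\cdots Y_{i-1}$ at round $i$. If $\theta$ begins with $Y_1\cdots Y_n$, the likelihood ratio of $f_\theta$ to $f_0$ is $\prod_i(5/4+Y_i/2)$. Its logarithm is a sum of i.i.d. terms with mean $\frac12\log(21/16)>0$. With probability tending to one, the maximiser is therefore not $f_0$. Every $f_\theta$ has total variation distance at least $1/8$ from $f_0$ at every input, so its loss is at least $1/128$. ∎

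### A.6 Proof of Proposition 2

Let $b_1,\dots,b_n$ be i.i.d. $\mathrm{Ber}(\epsilon)$. Start from $I_1=[0,1]$, and let the context $G_i$ be the midpoint of $I_i$. Let $I_{i+1}$ be the left half of $I_i$ if $b_i=1$, and the right half otherwise. Let $\theta$ be the midpoint of $I_{n+1}$, so that $\mathbf 1\{G_i\ge\theta\}=b_i$. Draw $Y_i$ from $p_{b_i}$.

This log has two descriptions. Conditionally on the bits, it comes from the threshold kernel $f_\theta$. Unconditionally, it comes from the constant kernel $p_\epsilon=(1-\epsilon)p_0+\epsilon p_1$ under an adaptive design, because $b_i$ is independent of $G_i$ and of the earlier rounds. By (3.1), every estimator satisfies

$$
\mathbb E\ell(f_\theta,\hat s)+\mathbb E\ell(p_\epsilon,\hat s)\ge\tfrac12\,\mathbb E\ell(f_\theta,p_\epsilon)\ge\tfrac12\,n\epsilon\,h^2(p_1,p_\epsilon).\tag{A.4}
$$

**(a)** The zero-loss estimators are $\tilde s_i=\delta_{Y_i}$ and $\tilde s_i=\mathrm{Ber}(1/2)$. With $\epsilon=1/2$, (A.4) shows that one of the two risks is at least $n(1-2^{-1/2})/8\ge n/30$.

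**(b)** Let $N(\theta)$ count the non-blank rounds with $G_i\ge\theta$. Put $\hat N=\sum_i(2Y_i-\frac12)$, summed over the non-blank rounds. Under $f_\theta$, the difference $\hat N-N(\theta)$ is a martingale sum with variance at most $n$. Choose $\tilde\theta$ to minimise $|N(\tilde\theta)-\hat N|$. The threshold sets are nested, so

$$
\ell(f_\theta,f_{\tilde\theta})\le|N(\tilde\theta)-N(\theta)|\le2|\hat N-N(\theta)|.
$$

The right side has mean at most $2\sqrt n$.

For the lower bound, let $\epsilon\le1/2$. Then $h^2(p_1,p_\epsilon)\ge1/32$ and $h^2(p_\epsilon,p_0)\le\frac12\chi^2(p_\epsilon\|p_0)\le\epsilon^2$. The kernel with threshold $1$ equals $p_0$ on the whole log. Applying (4.1) to both terms on the left of (A.4) gives $C(n\epsilon^2+\Delta)\ge n\epsilon/128$. Now take $\epsilon=1/(256C)$. ∎

### A.7 Proof of Theorem 3

**One parameter.** Fix an integer $J\ge2$, and put $\tau=\log J$ and $\varrho=\lceil16\tau\rceil+1$. Consider $J$ successive stages. Stage $j$ has $N_j\ge\tau$ rounds with output law $N(\theta\gamma_j,1)$, where $N_j\gamma_j^2=\varrho^j$. Set $\theta_j=\sqrt{\tau/\varrho^j}$.

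Let $L_j$ be the likelihood ratio of $\theta_j$ to $0$ on stage $j$ alone, and let $R_j$ be the same ratio on the earlier stages. Put $\alpha_j=\min(1,L_j/J)$. Write $\mathbb E_0$ for expectation when $\theta=0$ and all stages are run. Under $\theta_j$ we have $\log L_j\sim N(\tau/2,\tau)$, so

$$
\frac1{2J}\le\frac{\mathbb P_{\theta_j}(L_j\le J)}J\le\mathbb E_0\alpha_j\le\frac1J .
$$

We place a prior on the parameter and the design. All rounds after stopping are blank.

- With probability $1/2$, take $\theta=0$. After stage $j<J$, stop with probability $\alpha_j$. Always stop after stage $J$.
- With probability $1/(2J)$ for each $j$, take $\theta=\theta_j$ and stop after stage $j$.

Consider logs with exactly $j$ stages, and put $\Pi_j=\prod_{l<j}(1-\alpha_l)$. Take densities with respect to the law of $j$ stages under $\theta=0$. The scenarios $0$ and $\theta_j$, weighted by the prior, have densities at least $\frac12\alpha_j\Pi_j$ and $\frac12\alpha_jR_j$, respectively.

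Independence of the stages gives $\mathbb E_0\Pi_j\ge(1-1/J)^{J-1}\ge1/e$. Pinsker's inequality gives

$$
\mathbb E_0(1-R_j)_+\le\tfrac12\sqrt{\tau/(\varrho-1)}\le\tfrac18 .
$$

Since $\min(\Pi_j,R_j)\ge\Pi_j-(1-R_j)_+$, the minimum of the two densities integrates to at least $\frac1{4J}(\frac1e-\frac18)\ge\frac1{20J}$.

On such a log, the two kernels are at distance $\ell\ge N_j(1-e^{-\tau/(8N_j)})\ge\tau/9$. By (3.1), the two losses of any estimator sum to at least $\tau/18$. Summing over $j$ shows that the Bayes risk in $\ell$ is at least $(\log J)/360$.

**Independent blocks.** Form $d$ blocks. Each has its own parameter, its own $\lfloor K/d\rfloor$ cells, and its own $\lfloor n/d\rfloor$ rounds. This defines a $d$-dimensional space $V$. Use the prior above independently in each block. The other blocks are independent of a given block and its scenario, so the Bayes risks add up to at least $d(\log J)/360$.

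**Choice of stages.** There are two ways to fit the stages into a block.

1. If $\lfloor K/d\rfloor\ge2$, take $J=\lfloor K/d\rfloor$ and give each stage its own cell. Set $N_j=\lceil\tau\rceil$ and $\gamma_j^2=\varrho^j/N_j$. This uses at most $J^2\le n/d$ rounds.
2. Take $J=\lfloor\sqrt{\log n}\rfloor$ and use a single cell, with $\gamma_j=1$ and $N_j=\varrho^j$. This uses at most $2\varrho^J=n^{o(1)}$ rounds, which is below $\sqrt n\le n/d$ for $n\ge n_0$.

The better of the two gives a risk of order at least $d\max\{\log\lfloor K/d\rfloor,\log\log n\}$. For $d\le K$ this is at least a universal multiple of $\Gamma(d)$. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 1

Let $O_1$ and $O_2$ attain the minimum in (3.2) for $f$ and $g$, and let $O=O_1\cup O_2$. By (3.1),

$$
\frac{\ell_A(f,g)}{8\kappa}\le\frac{\ell_A(f,\tilde s^A)}{4\kappa}+\frac{\ell_A(g,\tilde s^A)}{4\kappa}.
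$$

A set that avoids $O$ avoids both $O_1$ and $O_2$. The Cauchy–Schwarz inequality and $|O|\le|O_1|+|O_2|$ therefore give

$$
2^{-n}\sum_{A\subseteq[n]\setminus O}e^{\ell_A(f,g)/(8\kappa)}\le5^{-|O|/2}\,e^{(T(f)+T(g))/2}.
$$

The left side factorises. Using $(1+e^x)/2\ge e^{x/2}$, then $h^2\le1$ and $\kappa\ge1$, it equals

$$
2^{-|O|}\prod_{i\notin O}\frac{1+e^{h^2(f_i,g_i)/(8\kappa)}}2\ \ge\ \big(2e^{1/16}\big)^{-|O|}\,e^{\ell(f,g)/(16\kappa)} .
$$

Since $2e^{1/16}<\sqrt5$, the claim follows. ∎

### B.2 Proof of Lemma 2

**Discarding rounds.** Add fair bits $B_1,\dots,B_n$, independent of each other and of the log, and write $\mathbb P$ for the joint law. Put

$$
B=\{i:B_i=1\},\qquad F=e^{\ell_B(f,\tilde s^B)/(2\kappa)} .
$$

Let $O$ be the set of non-blank rounds with $s_i(Y_i)>25f_i(Y_i)$. Set $\omega_i=1$ for $i\notin O$, and $\omega_i=5(1-B_i)$ for $i\in O$. Using this $O$ in (3.2) gives

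$$
e^{T(f)}\le\mathbb E\Big[F\prod_i\omega_i\ \Big|\ D\Big].\tag{B.1}
$$

**A second experiment.** Define a law $\mathbb P'$ on the same space. At round $i$, draw the input or blank from $\pi$, given all earlier rounds, and then draw a fair bit $B_i$. If the round is not blank, draw $Y_i$ from $f_i$ when $B_i=1$, and from $s_i$ when $B_i=0$.

Under $\mathbb P'$, a retained output has density $f(Z_i,\cdot)$ given the entire past, $Z_i$ and $B_i=1$. By the tower property, it has the same density given only $Z_i$, $B_i=1$ and the earlier rounds of $D_B$. Thus $D_B$ has law $\mathbb P_{f,\pi'}$, where $\pi'$ consists of the conditional laws of its inputs and blanks given its own past. The level of $\tilde s$ gives

$$
\mathbb E'F^2\le e^r.\tag{B.2}
$$

**Change of measure.** Put $\rho_i=1$ on blank rounds. On the other rounds, with the convention $0/0=0$, put

$$
\rho_i=\begin{cases}\omega_i,&B_i=0,\\ s_i(Y_i)/f_i(Y_i),&B_i=1,\ i\notin O,\\ 0,&B_i=1,\ i\in O.\end{cases}
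$$

In each case, $\omega_i$ times the $\mathbb P$-density of $Y_i$ equals $\rho_i$ times its $\mathbb P'$-density. Inputs and bits have the same conditional laws in both experiments. Hence

$$
\Big(\prod_i\omega_i\Big)d\mathbb P=\Big(\prod_i\rho_i\Big)d\mathbb P'.\tag{B.3}
$$

Condition on the past and on a non-blank input $Z_i$, and let $E=\{y:s_i(y)\le25f_i(y)\}$. Using $\int(f_i-2s_i)\,d\mu=-1$,

$$
\begin{aligned}
\mathbb E'[\rho_i^2\mid\text{past},Z_i]&=\frac12\int_E\frac{s_i^2}{f_i}\,d\mu+\frac12\Big(1+24\int_{E^c}s_i\,d\mu\Big)\\
&=1+\frac12\int_E\frac{(s_i-f_i)^2}{f_i}\,d\mu+\frac12\int_{E^c}(22s_i+f_i)\,d\mu .
\end{aligned}
$$

Both integrands in the last line are at most $36(\sqrt{s_i}-\sqrt{f_i})^2$. On $E$, this holds because $(\sqrt{s_i}+\sqrt{f_i})^2\le36f_i$. On $E^c$, it holds because $22s_i+f_i\le23s_i$ and $(\sqrt{s_i}-\sqrt{f_i})^2\ge\frac{16}{25}s_i$.

The conditional second moment is therefore at most $1+36h^2(s_i,f_i)\le e^{36h^2(s_i,f_i)}$. Successive conditioning gives

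$$
\mathbb E'\Big[e^{-36\ell(s,f)}\prod_i\rho_i^2\Big]\le1.\tag{B.4}
$$

Finally, combine (B.1) and (B.3), and apply the Cauchy–Schwarz inequality with (B.2) and (B.4):

$$
\mathbb Ee^{T(f)-18\ell(s,f)}\le\mathbb E'\Big[F\,e^{-18\ell(s,f)}\prod_i\rho_i\Big]\le e^{r/2}.\qquad∎
$$

### B.3 Proof of Lemma 3

We use the following theorem of de Carli Silva et al. (2016). There is a universal integer $c_0\ge1$ such that, for any positive semidefinite $d\times d$ matrices $A_1,\dots,A_q$, there are weights $y_k\ge0$, at most $c_0d$ of them nonzero, with

$$
\sum_kA_k\preceq\sum_ky_kA_k\preceq2\sum_kA_k .
$$

If $G=0$, take $G'=0$. Otherwise, for each $k$ with $N_k\ge1$, let $\tau_k$ be the least nonnegative number with $M_k\preceq\tau_kG$. The terms $N_kM_k$ with $\tau_k<1/(2n)$ sum to a matrix that is $\preceq G/2$.

Apply the theorem to the remaining terms. This gives weights $v_k$, at most $c_0\bar d$ of them nonzero, such that

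$$
\tfrac12G\preceq\sum_kv_kM_k\preceq2G .
$$

For each nonzero weight we have $v_kM_k\preceq2G$. So $v_k\tau_k\le2$, and hence $v_k\le4n$.

Round each nonzero $v_k$ up to the nearest element $v_k'$ of $\{1,2,4,\dots\}$. Then $v_k'\le8n$ and $v_k\le v_k'\le2v_k+N_k$. Thus $G'=\sum_kv_k'M_k$ satisfies (A.1).

It remains to count the possible matrices $G'$. The support of the weights is a union of $c_0$ subsets of $[K]$, each of size at most $\bar d$. There are at most $(eK/\bar d)^{c_0\bar d}$ such supports. Each nonzero weight takes at most $1+\log_2(8n)\le(\log n)^3$ values. Hence $|\mathfrak G|\le e^{3c_0\Gamma(d)}$. ∎
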